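# Output codes can turn learnable multiclass problems into unlearnable ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output coding solves a $k$-class learning problem by training a binary learner on groupings of the classes. Schapire's AdaBoost.OC needs this learner to be only slightly better than guessing. We show that even this can be too much to ask of a problem that is efficiently learnable. Fix $k\ge3$, and assume indistinguishability obfuscation and injective one-way functions. We prove that the accuracy a fixed code can guarantee on balanced, efficiently learnable problems, using efficient binary learners, is exactly $\chi_f(G)/k$. Here $G$ is the graph of the code's one-against-one columns and $\chi_f$ is its fractional chromatic number. Thus error-correcting codes and one-against-all guarantee only chance, and arbitrarily high accuracy requires all $\binom k2$ pairs. Under the same assumptions, we construct an efficiently learnable class on which every efficient weak learner, trained by resampling, can be made to fail in AdaBoost.OC. Its total edge over polynomially many rounds is inverse-polynomially small, however the colorings are chosen.

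## 1 INTRODUCTION

A boosting theorem is only as useful as its hypothesis is weak. For two classes the hypothesis cannot be weakened, since a concept class is efficiently learnable exactly when it is efficiently weakly learnable [19]. The same holds for the multiclass algorithm AdaBoost.M2 [11], because an accurate classifier has small pseudoloss.

Output codes let one work with a binary learner. Dietterich and Bakiri [10] color the labels with two colors in several ways, learn each coloring, and decode the predictions. Allwein, Schapire and Singer [1] also allow a binary problem to omit classes, which covers the all-pairs method [14]. Schapire's AdaBoost.OC [20] changes both the coloring and the example weights on each round. If every binary hypothesis has edge $\gamma$, it reaches training error $\varepsilon$ in $O(\gamma^{-2}\log(k/\varepsilon))$ rounds. Schapire suggests that better colorings or better codes might improve performance.

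Coloring discards part of each label, however, and the discarded part may be what makes learning computationally feasible. We therefore ask whether some choice of colorings and of binary learner works for every efficiently learnable problem.

Two kinds of obstacle are known. Daniely, Sabato and Shalev-Shwartz [7] show that a random coloring defeats any fixed hypothesis space whose VC-dimension is much smaller than $k$. A more expressive learner avoids this obstacle. Second, one class of a linear multiclass classifier is an intersection of $k-1$ halfspaces. Under cryptographic assumptions, such intersections are hard to learn when $k$ grows with the dimension [8, 22]. This concerns a single coloring and does not give superpolynomial hardness for fixed $k$. Other work on multiclass weak learning [5, 16] takes the base hypothesis space as given.

In this paper we answer the question for every fixed $k\geq 3$, assuming indistinguishability obfuscation and injective one-way functions. Given a code, join two labels if some column compares just those two, and call the resulting graph $G$. Theorem 1 shows that the accuracy the code can guarantee on balanced, efficiently learnable problems is
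$$\chi_f(G)/k .$$
The binary learner may be any efficient algorithm, the columns may weight the classes, and the decoder may be arbitrary. Columns that merge classes contribute nothing, whatever their error-correcting power. With five classes, for instance, all fifteen colorings together guarantee accuracy $1/5$, while five pairwise comparisons arranged in a cycle guarantee $1/2$.

Theorem 2 shows that adaptivity does not rescue AdaBoost.OC when its weak learner is efficient and trained by resampling. Already with three classes, a problem can be efficiently learnable while every coloring of it is unpredictable on the same data. Some hardness assumption is needed for these results, since every coloring of a small circuit is learnable if $\mathrm P=\mathrm{NP}$.

Briefly, each of our examples contains an obfuscated program. The program reveals the target concept to anyone who presents many examples from each of two classes. A multiclass learner can do this, but a binary learner sees the classes mixed. The difficulty is that inputs which unlock the program do exist, while obfuscation only hides the difference between equivalent programs. We overcome this by rewriting the labels, separately for each column, so that every unlocking input yields a preimage of a one-way function.

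Several ingredients are borrowed. Labels that encode a secret key appear in the work of Decatur, Goldreich and Ron [9] and Servedio [21]. Lemma 1 is the punctured-program method [18], applied one input at a time as in Canetti et al. [6]. Erasing a program behind a secret is the idea of lockable obfuscation [13, 23]. Lemma 2 uses linearization, as in Arora and Ge [3], and a counting argument of the kind used for subspace-evasive sets [17].

Section 2 gives the construction and determines the accuracy of a code. Section 3 treats AdaBoost.OC.

## 2 THE NEW LOWER BOUND

The label set $Y=\{1,\dots,k\}$ is fixed, with $k\ge3$. Efficiency is measured in a size parameter $n$. Concepts are $Y$-valued functions on strings of length $\mathrm{poly}(n)$, computed by circuits of polynomial size. A class is *efficiently learnable* if it is PAC learnable in polynomial time under all distributions, with circuits as hypotheses. A concept $f$ and a distribution $D$ are *balanced* if each label has probability within $1/n$ of $1/k$.

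A *column* consists of a coloring $\mu:Y\to\{\pm1\}$ and rational weights $w:Y\to[0,1]$. Its two *sides* are the sets of labels of positive weight with each color, and both must be nonempty. It is a *pair column* if both sides are singletons.

A *binary learner* is a randomized polynomial-time algorithm. It receives a column and $q=\mathrm{poly}(n)$ independent examples $(x,\mu(f(x)))$, where $x$ is drawn from $D$ reweighted by $w(f(x))$. It returns a $\pm1$-valued circuit.

A *code* is a finite list of columns, independent of $n$. Independent runs on its columns give hypotheses $h_1,\dots,h_L$. Their *accuracy* is the largest probability under $D$ with which any function of $(h_1(x),\dots,h_L(x))$ equals $f(x)$. This function, the decoder, may depend on $f$, $D$ and the hypotheses. Randomizing it does not help.

The *pair graph* $G$ has vertex set $Y$ and an edge for each pair column. Its fractional chromatic number $\chi_f(G)$ is the minimum of $\sum_I\lambda_I$ over nonnegative weights on the nonempty independent sets satisfying
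$$\sum_{I\ni\ell}\lambda_I=1\qquad\text{for all }\ell\in Y. \tag{1}$$

All samplers below have error $O(2^{-n})$ and never return an impossible value. We absorb these errors into negligible terms.

### 2.1 REVIEW OF THE CRYPTOGRAPHIC TOOLS

Two distributions are *indistinguishable* if polynomial-size circuits have negligible advantage in telling them apart. An *indistinguishability obfuscator* $\mathcal O$ is an efficient randomized map from circuits to equivalent circuits, whose outputs on any two equivalent circuits of equal size are indistinguishable [4]. Jain, Lin and Sahai [15] construct one from well-studied assumptions.

**Assumption A.** *There exist an indistinguishability obfuscator and an injective one-way function, both secure against polynomial-size circuits.*

We use two standard consequences.

- There is an efficient injective function $\varphi$ on $\{0,1\}^n$ and an efficient predicate $\mathrm{hc}$ such that, for uniform $s$, the pairs $(\varphi(s),\mathrm{hc}(s))$ and $(\varphi(s),1-\mathrm{hc}(s))$ are indistinguishable [12].
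- There are *puncturable pseudorandom functions* $F_K$ on $\{0,1\}^n$, of any polynomial output length (see [18]). The key punctured at $z$ evaluates $F_K$ at every other point, and given this key, $F_K(z)$ is indistinguishable from uniform.

### 2.2 THE CONCEPT CLASS

Fix a code and rational weights $\lambda$ satisfying (1). We use two choices.

- **(W1)** Take $1-\beta$ times an optimal solution of (1), and add $\beta$ to the weight of every singleton. Here $\beta>0$ is a small rational constant. Then $\sum_I\lambda_I\le\chi_f(G)+\beta k$.
- **(W2)** If the code has no pair column, take $\lambda_Y=1$ and all other weights zero.

A *state* is a pair $\omega=(I,y)$ with $\lambda_I>0$ and $y\in I$. It has probability $\lambda_I/k$. Thus $y$ is uniform on $Y$, and given $I$ it is uniform on $I$. Let $\Omega$ be the set of states.

A *lock* consists of two sets $Q,Q'\subseteq\Omega$ and an output function $o$ on $\Omega$. There are two kinds.

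- For distinct labels $a,b$, the *coarse lock* has $Q=\{(I,y):a\in I\}$, $Q'=\{(I,y):b\in I\}$ and $o(I,y)=I$.
- For distinct states $(J,a),(J,b)$, the *fine lock* has $Q=\{(J,a)\}$, $Q'=\{(J,b)\}$ and $o(I,y)=y$.

Let $N=N(n)$ be a polynomial, to be fixed in Section 2.3. For $M\le2^n$, let $Z=\{0,\dots,M-1\}$, viewed as a subset of $\{0,1\}^n$. Given a circuit computing states $\omega(z)=(I(z),y(z))$, define the circuit $C[\omega]$ as follows.

> **Input:** a lock $(Q,Q',o)$, two $N$-element sets $B,B'\subseteq Z$, and a point $z\in Z$.
>
> **Output:** $o(\omega(z))$ if $\omega(B)\subseteq Q$ and $\omega(B')\subseteq Q'$. Otherwise, or on malformed input, $\bot$.

Before obfuscation, circuits are padded to the size of the largest circuit in the proofs below. This size is a polynomial in $n$ that does not depend on $M$.

To generate an *instance*, choose a key $K$, sample each state $\omega(z)$ using the coins $F_K(z)$, and let $\Pi=\mathcal O(C[\omega])$. The associated concept labels the string $(M,\Pi,z)$ by $y(z)$ for each $z\in Z$, and labels all other strings $1$. We identify $(M,\Pi,z)$ with $z$, and take $D$ uniform on these $M$ points. The class $\mathcal C$ consists of all concepts obtainable in this way, for all $M\le 2^n$.

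Suppose that $M$ is polynomial and $M\ge n^3$. By pseudorandomness and Hoeffding's inequality, except with negligible probability the instance is balanced and each state has frequency within $1/n$ of its probability.

**The class is efficiently learnable.** We give an efficient online learner with a polynomial mistake bound, which suffices [2]. It predicts $1$ until its first mistake, which reveals $(M,\Pi)$. From then on it can err only on $Z$. It stores each point on which it errs, and never errs on that point again.

Call a label *full* once $N$ stored points have it. While at most one label is full, the learner predicts that label on new points, if there is one. Every mistake adds a point whose label was not full, so this phase has at most $kN$ mistakes. Two full labels open a coarse lock, after which the learner can compute $I(z)$ everywhere.

Now call a state full once $N$ stored points have it. While no two full states share a set $I$, the learner predicts the label of the full state with set $I(z)$, if there is one. This phase has at most $|\Omega|N$ mistakes. Two full states with the same set open a fine lock, which gives $y(z)$ everywhere.

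### 2.3 WHAT A COLUMN REVEALS

A *channel* maps a state $\omega$ to a random *signal* $\tau=(\rho(\omega),\sigma)$. Here $\rho$ is either a constant or the map $(I,y)\mapsto I$, and the *hint* $\sigma$ takes finitely many values. A set $Q\subseteq\Omega$ is *exposed* if $\Pr[\omega\in Q\mid\tau]=1$ for some possible signal $\tau$.

When $\rho=I$, call the coarse locks *public*, since they can be evaluated from the signals. No other locks are public. A channel is *safe* if every lock that is not public has at least one unexposed set.

The *blank* version of a channel draws $\sigma$ from its conditional distribution given $\rho(\omega)$, ignoring the rest of $\omega$. This preserves the distribution of $\tau$ and can only enlarge the support of $\omega$ given $\tau$. So the blank version of a safe channel is safe.

The channel of a column $(\mu,w)$ has $\sigma=\mu(y)$ with probability $w(y)/2$, and $\sigma=0$ otherwise. The hint $0$ rules out no state. We choose $\rho$ to make the channel safe.

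- *Under (W1), for a column that is not a pair column, let $\rho$ be constant.* A nonzero hint leaves the state $(\{\ell\},\ell)$ possible for every $\ell$ on the corresponding side. So no set of a fine lock is exposed. The set $\{(I,y):a\in I\}$ is exposed only if a side equals $\{a\}$, which holds for at most one $a$.
- *In all other cases, let $\rho=I$.* Both sets of a fine lock are exposed only if the sides meet its set $J$ in $\{a\}$ and $\{b\}$. For a pair column this would put an edge of $G$ inside $J$. Under (W2) we have $J=Y$, so it would make the column a pair column.

We also need a *test channel*. It has $\rho=I$. Its hint is $y$ with probability $1/2$, and otherwise is a uniform element of $I$. Every label of $I$ remains possible, so this channel is safe.

Choose a constant $j\geq1$ such that every nonzero probability $\Pr[\omega\mid\tau]$ is at least $2^{1-j}$, for all these channels and their blank versions. The following lemma, proved in Section 2.5, determines $N$. It recovers a secret from values that a function of the secret does *not* take. We state it together with the standard switching step that we need.

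A *source* is a polynomial-size circuit that computes a state from $z$ and some coins. It also computes a signal, for which it may use additional fresh random bits. Its *experiment* uses the coins $F_K(z)$ at each $z\in Z$, for a random key $K$, and outputs $\mathcal O(C[\omega])$ and the table $(\tau(z))_{z\in Z}$.

**Lemma 1** *Suppose Assumption A holds and $M$ is polynomial. If two sources give the same distribution of $(\omega,\tau)$ at every $z$ when their coins are uniform, then their experiments are indistinguishable.*

*Proof.* In hybrid $i$, the points $z<i$ use the second source and the others use the first, with independent keys. In hybrids $i$ and $i+1$, replace the circuit by an equivalent one that stores $\omega(i)$ and both keys punctured at $i$. Obfuscation hides this change. Both hybrids can now be generated in the same way from the punctured keys and the pair $(\omega(i),\tau(i))$. Given those keys, this pair is in both cases indistinguishable from one generated with uniform coins. Summing over the $M$ steps proves the lemma. ∎

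**Lemma 2** *For each constant $j$ there are polynomials $\Lambda\ge n$ and $N$, an efficient function $g:\{0,1\}^n\times\{0,1\}^\Lambda\to\{0,1\}^j$, and a deterministic polynomial-time algorithm* List *with these properties.*

1. *For every $s$, the value $g(s,r)$ is uniform when $r$ is uniform.*
2. *Let $R:\{0,1\}^n\to\{0,1\}^\Lambda$ have uniform, $N$-wise independent values. With probability at least $1-2^{-n}$, the following holds for all $s$, all distinct $z_1,\dots,z_N$, and all $v_1,\dots,v_N\in\{0,1\}^j$. If $g(s,R(z_i))\ne v_i$ for every $i$, then* List*, given the pairs $(R(z_i),v_i)$, returns a list containing $s$.*

These two lemmas let us remove every lock that is not public.

**Lemma 3** *Suppose Assumption A holds and $M$ is polynomial. Draw an instance, and pass each $\omega(z)$ independently through one fixed channel from those above. Then $(\Pi,(\tau(z))_{z\in Z})$ is indistinguishable from the same pair generated with the blank version of that channel.*

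*Proof.* We transform the experiment in four steps.

*Step 1: put a secret in the states.* For each signal $\tau$, divide $[0,1)$ into intervals of lengths $\Pr[\omega\mid\tau]$. Let $\Phi_\tau$ map each interval to its state. By the choice of $j$, each nonempty interval contains a dyadic interval of length $2^{-j}$. Hence, for each unexposed set $Q$, there is a string $v(Q,\tau)\in\{0,1\}^j$ such that $\Phi_\tau$ maps every number with these leading binary digits outside $Q$.

Choose $s\in\{0,1\}^n$ uniformly. Let $R_0$ be a uniform polynomial of degree less than $N$ over $\mathrm{GF}(2^\Lambda)$. Consider the source that uses separate parts of its coins to sample a signal $\tau(z)$, a string $r(z)\in\{0,1\}^\Lambda$, and a string $\zeta(z)\in\{0,1\}^n$. It sets
$$R(z)=r(z)+R_0(z),\qquad \omega(z)=\Phi_{\tau(z)}\bigl(0.\,g(s,R(z))\,\zeta(z)\bigr),$$
where the argument is written in binary. For every $s$ and $R_0$, uniform coins give the correct distribution of $(\omega,\tau)$. By Lemma 1 we may switch to this source.

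The functions $\tau$ and $R$ do not depend on $s$. For each fixed key, $R$ has uniform, $N$-wise independent values. Moreover, for every unexposed $Q$,
$$\omega(z)\in Q\quad\Longrightarrow\quad g(s,R(z))\ne v(Q,\tau(z)). \tag{2}$$

*Step 2: remove the secret from the circuit.* The new circuit stores $\varphi(s)$ and $c=\mathrm{hc}(s)$ in place of $s$. It evaluates public locks from the signals. Any other lock has an unexposed set, say the set $Q$ that is tested on $B$. The circuit runs List on the pairs $(R(z),v(Q,\tau(z)))$ for $z\in B$. It looks in the list for an $s'$ with
$$\varphi(s')=\varphi(s)\quad\text{and}\quad\mathrm{hc}(s')=c.$$
If there is none, it outputs $\bot$. Otherwise $s'=s$ by injectivity, and it uses $s'$ to evaluate the old circuit.

Suppose that $R$ satisfies the conclusion of Lemma 2. Whenever the old circuit opens such a lock, (2) shows that the list contains $s$. The two circuits are therefore equivalent, and their obfuscations are indistinguishable.

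*Step 3: flip $c$.* The experiment now uses $s$ only through $(\varphi(s),c)$. So replacing $c$ by $1-\mathrm{hc}(s)$ is undetectable.

*Step 4: erase the locks.* No $s'$ now passes the check. We may therefore obfuscate instead the equivalent circuit that evaluates public locks from the signals and outputs $\bot$ on all other locks.

The last experiment depends on the channel only through $\rho$ and the distribution of $\tau$. The blank version is safe and shares both, so the same four steps lead from it to the same experiment. ∎

### 2.4 THE ACCURACY OF A CODE

Lemma 3 treats one column at a time. The training sets of several columns, taken together, may well open the locks. We must show that their hypotheses are nevertheless jointly uninformative.

**Lemma 4** *Suppose Assumption A holds and $M\ge n^3$ is polynomial. Let $h_1,\dots,h_L$ come from independent runs of a binary learner on columns of the code, with repetitions allowed and $L\ge0$ constant. Let $\psi:\Omega\to[-1,1]$ satisfy $\sum_{y\in I}\psi(I,y)=0$ for each $I$. Put*
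$$\Delta=\frac1M\sum_{z\in Z}\psi(\omega(z))\prod_{t=1}^Lh_t(z).$$
*Then $\mathbf E[\Delta^2]=O(nq/\sqrt M)$, where the expectation is over the instance and the runs.*

*Proof.* A *true run* draws $nq$ uniform points and generates a fresh hint for each from the column's channel. It gives the learner the first $q$ points with nonzero hints, labeled by those hints. If there are too few, it returns a constant. On a balanced instance each hint is nonzero with probability bounded away from zero. So a true run differs negligibly from actual training.

A *blank run* uses the blank channel instead. It can be carried out knowing only $M$, $\Pi$ and the values $\rho(\omega(z))$.

Let $z,z'$ be independent uniform points. Given the instance and these points, let $\Gamma_t$ be the expectation of $h_t(z)h_t(z')$ over a true run. Let $\Gamma'_t$ be its expectation over a blank run.

Consider a distinguisher that receives $\Pi$ and a table of signals for column $t$. It makes two runs, reading the hints from the table, and multiplies the values of both hypotheses at $z$ and $z'$. Reading hints is the same as generating them afresh unless two training draws coincide, which has probability $O(n^2q^2/M)$. Lemma 3 therefore gives
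$$\bigl|\mathbf E[\Gamma_t^2]-\mathbf E[\Gamma_t'^2]\bigr|=O(n^2q^2/M).$$
If the distinguisher makes its second run blank, the same bound follows for $|\mathbf E[\Gamma_t\Gamma'_t]-\mathbf E[\Gamma_t'^2]|$. Expanding the square gives $\mathbf E[(\Gamma_t-\Gamma_t')^2]=O(n^2q^2/M)$.

The runs are independent given the instance. So, up to a negligible term, $\mathbf E[\Delta^2]$ equals $\mathbf E[\psi(\omega(z))\psi(\omega(z'))\prod_t\Gamma_t]$. Replacing the factors one at a time and using Cauchy–Schwarz,
$$\mathbf E[\Delta^2]=\mathbf E\Bigl[\psi(\omega(z))\psi(\omega(z'))\prod_t\Gamma'_t\Bigr]+O(nq/\sqrt M). \tag{3}$$

Now consider a distinguisher for the test channel, whose signals are themselves elements of $\Omega$. The table gives it every $I(z)$, so it can make $L$ blank runs and output
$$\psi(\tau(z))\psi(\tau(z'))\prod_th_t(z)h_t(z').$$
Given the instance, $\psi(\tau(z))$ has mean $\psi(\omega(z))/2$ under the test channel and mean zero under its blank version. Signals at distinct points are independent, and $\Pr[z=z']=1/M$. By Lemma 3, the expectation on the right of (3) is $O(1/M)$. ∎

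Call $h_1,\dots,h_L$ *$\delta$-blind* if $|\Delta|\le\delta$ for every subfamily, including the empty one, and every $\psi=\mathbf 1_{(I,a)}-\mathbf 1_{(I,b)}$ with $a,b\in I$.

Write $h=(h_1,\dots,h_L)$. For $v\in\{\pm1\}^L$, the indicator of $h=v$ is $\prod_t(1+v_th_t)/2$, which is an average of signed products over subfamilies. For a $\delta$-blind family, the numbers $\Pr_z[h(z)=v,\ \omega(z)=(I,a)]$ thus vary by at most $\delta$ as $a$ ranges over $I$. For each $v$ and $I$, a decoder is correct for at most one $a$. Summing over $v$ and $I$ gives
$$\text{accuracy}\ \le\ \sum_I\frac{\Pr_z[I(z)=I]}{|I|}+2^{L+k}\delta. \tag{4}$$

This leads to our main result.

**Theorem 1** *Fix $k\ge3$, a code with pair graph $G$, and $\varepsilon>0$.*

*(a) Under Assumption A, there is an efficiently learnable class with the following property. For every binary learner and all large $n$, there are a concept in the class and a distribution, together balanced, for which the accuracy is at most $\chi_f(G)/k+\varepsilon$ with probability at least $1-\varepsilon$.*

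*(b) For every efficiently learnable class there is a binary learner such that, for all large $n$ and every balanced concept and distribution, the accuracy is at least $\chi_f(G)/k-\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* For (a), use (W1) with $\beta\le\varepsilon/2$. Given the learner, take $M=n^4q^2$. Lemma 4 gives $\mathbf E[\Delta^2]=O(1/n)$, so the hypotheses are $n^{-1/4}$-blind with probability $1-o(1)$. Except with negligible probability, the instance is balanced and $\Pr_z[I(z)=I]=\lambda_I|I|/k+o(1)$. Then (4) is at most $\chi_f(G)/k+\beta+o(1)$. Averaging yields a single instance as required.

For (b), on a pair column the colors determine the true labels. We can therefore run the multiclass learner, with error and failure probability $1/n$, and color its predictions. Ignore the other columns. Let $W(x)$ be the set of labels that lose no pairwise comparison at $x$. This set is independent in $G$. With probability $1-O(1/n)$ over training, it contains $f(x)$ outside a set of $D$-measure $O(1/n)$.

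By linear programming duality, there are $\nu_\ell\ge0$ with $\sum_\ell\nu_\ell=\chi_f(G)$ and $\sum_{\ell\in I}\nu_\ell\le1$ for every independent $I$. Output each $\ell\in W(x)$ with probability $\nu_\ell$, and assign any remaining probability arbitrarily. The accuracy is at least $\sum_\ell\nu_\ell/k-O(1/n)$. ∎

A graph of chromatic number $\chi$ has at least $\binom\chi2$ edges, and $\chi\ge\chi_f$. So, under Assumption A, a code that guarantees accuracy $a>1/k$ needs at least $ak(ak-1)/2$ pair columns. If even one pair is missing, the guarantee is at most $1-1/k$.

### 2.5 CHOOSING THE HIDDEN FUNCTION

We now prove Lemma 2, starting with a fact about dense multilinear sets.

**Lemma 5** *Let $V_1,\dots,V_j$ be vector spaces over $\mathrm{GF}(2)$ of dimensions $\Lambda_1,\dots,\Lambda_j$. Let $S\subseteq\prod_iV_i$ have density at least $2^{-a}$. Suppose that fixing all coordinates but one always leaves a subspace. Then $S$ contains a product of subspaces $V_i'$ with*
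$$\operatorname{codim}V_i'\le(a+j)\Lambda_1\cdots\Lambda_{i-1}.$$

*Proof.* The case $j=1$ is immediate. For $j>1$, the points of $V_1$ whose fibers have density at least $2^{-a-1}$ themselves have density at least $2^{-a-1}$. Their span $V_1'$ has codimension at most $a+1$. Choose a basis of $V_1'$ among these points.

By induction, the fiber of each basis vector contains a product of subspaces of codimensions at most $(a+j)\Lambda_2\cdots\Lambda_{i-1}$, for $i\ge2$. Intersect these at most $\Lambda_1$ products to obtain $V_2'\times\dots\times V_j'$. Linearity in the first coordinate completes the proof. ∎

*Proof of Lemma 2.* Identify $\{0,1\}^n$ with $\mathbb F=\mathrm{GF}(2^n)$. Put $a=2n+j$, and define successively
$$d_i=(a+j)\Lambda_1\cdots\Lambda_{i-1}+1,\qquad \Lambda_i=nd_i.$$
Let $\Lambda=\sum_i\Lambda_i$, $b=\prod_i\Lambda_i$ and $N=b^2+1$. These are polynomials in $n$ because $j$ is constant.

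Let $V_i$ consist of the polynomials in $\mathbb F[X]$ of degree less than $d_i$. Read $r\in\{0,1\}^\Lambda$ as a tuple $(P_1,\dots,P_j)\in\prod_iV_i$. Write $\operatorname{Tr}P=\sum_{u=0}^{n-1}P^{2^u}$. On $\mathbb F$ this is the trace onto $\mathrm{GF}(2)$, and on polynomials it is $\mathrm{GF}(2)$-linear. Define
$$g(s,r)=\bigl(\operatorname{Tr}P_1(s),\dots,\operatorname{Tr}P_j(s)\bigr),\qquad E_r(X)=\prod_{i=1}^j\operatorname{Tr}P_i(X).$$
Property 1 holds because the constant coefficients of the $P_i$ are independent and uniform.

Although $E_r$ has large degree, its monomials lie in a fixed set of size at most $b$. So it can be written down efficiently, and it lies in a fixed $\mathbb F$-space $\mathcal P$ of dimension at most $b$.

Fix $\xi\in\mathbb F$ of trace one. For $v\in\{0,1\}^j$, obtain $r^v$ from $r$ by adding $\xi$ to those $P_i$ for which the $i$th bit of $v$ is zero. Then $E_{r^v}(s)=0$ exactly when $g(s,r)\ne v$.

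Given pairs $(r_i,v_i)$, the algorithm List forms the $\mathbb F$-span of the polynomials $E_{r_i^{v_i}}$. By Gaussian elimination it finds a nonzero member of degree less than $\sum_i d_i$, and it returns that member's roots in $\mathbb F$. In characteristic two, Berlekamp's algorithm finds these roots in deterministic polynomial time. If there is no such member, the list is empty. Under the hypothesis of property 2, every member of the span vanishes at $s$. So we need only show that a suitable member exists.

For an $\mathbb F$-subspace $\mathcal W\subseteq\mathcal P$, let $S_{\mathcal W}=\{r:E_r\in\mathcal W\}$. Call $\mathcal W$ *thin* if $S_{\mathcal W}$ has density less than $2^{-a}$. There are at most $2^{nb^2}$ subspaces, and at most $2^{(n+j)N}$ choices of distinct $z_i$ and arbitrary $v_i$. For each choice, the points $R(z_i)^{v_i}$ are independent and uniform. The probability that, for some choice, they all lie in $S_{\mathcal W}$ for a thin $\mathcal W$ is at most
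$$2^{nb^2}\,2^{(n+j)N}\,2^{-aN}=2^{-n}.$$

Outside this event, the span $\mathcal W$ formed by List is never thin. Since $E_r$ is multilinear over $\mathrm{GF}(2)$, Lemma 5 gives $\prod_iV_i'\subseteq S_{\mathcal W}$ with $\operatorname{codim}V_i'<d_i$.

Every $\mathrm{GF}(2)$-linear functional on $V_i$ is the trace of an $\mathbb F$-linear one. Thus $V_i'$ contains the common kernel of fewer than $d_i$ such $\mathbb F$-linear functionals. In particular it contains $\mathbb F P_i^*$ for some $P_i^*\ne0$. Hence $\prod_i\operatorname{Tr}(c_iP_i^*)\in\mathcal W$ for all $c_1,\dots,c_j\in\mathbb F$. Finally,
$$\sum_{c\ne0}c^{-1}\operatorname{Tr}(cP)=\sum_{u=0}^{n-1}P^{2^u}\sum_{c\ne0}c^{2^u-1}=P,$$
because the inner sum is one for $u=0$ and zero otherwise. Applying this identity to each factor shows that $\prod_iP_i^*\in\mathcal W$. This polynomial is nonzero and has degree less than $\sum_id_i$. ∎

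## 3 ADAPTIVE COLORINGS

AdaBoost.OC is not a fixed code, since its weights depend on earlier hypotheses. We show that on our instances these weights barely move.

We first recall the algorithm [20] in $\pm1$ notation. It maintains a distribution $\tilde D_t$ on pairs $(z,\ell)$ with $\ell\ne y(z)$, starting from the uniform one. On round $t$ it chooses a nonconstant coloring $\mu_t$. Let $U_t$ be the mass of the pairs with $\mu_t(\ell)\ne\mu_t(y(z))$, and let $D_t$ be the distribution of $z$ conditioned on this event. The weak hypothesis $h_t$ has error $1/2-\gamma_t$ under $D_t$. Put
$$u_t(z,\ell)=h_t(z)\,\frac{\mu_t(y(z))-\mu_t(\ell)}2.$$
The coefficient and the update are given by
$$\tanh\alpha_t=\mathbf E_{\tilde D_t}[u_t]=2\gamma_tU_t,\qquad \tilde D_{t+1}\propto\tilde D_t\,e^{-\alpha_tu_t}.$$
The *margin* of $z$ is $\min_{\ell\ne y(z)}\sum_t\alpha_tu_t(z,\ell)/\sum_t|\alpha_t|$, or zero if all coefficients vanish.

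We assume *resampling*: each $h_t$ comes from a fresh run of a binary learner on $q$ examples drawn from $D_t$. Resampling is also how C4.5 is trained in [20]. Some limit on the sample is necessary, because a learner that reads the whole training set can memorize it.

Small edges might in principle reinforce one another through the weights. The next lemma rules this out.

**Lemma 6** *If $|\mathbf E_{\tilde D_1}[u_i]|\le\eta<1/3$ for all $i\le t$, then $\sum_{i\le t}|\alpha_i|\le3\eta t$.*

*Proof.* Inductively, $\tilde D_i$ has full support and $u_i$ is not identically $1$ or $-1$, so $\alpha_i$ is finite. By convexity, the normalizer on round $i$ is at most
$$\cosh\alpha_i-\tanh\alpha_i\sinh\alpha_i=1/\cosh\alpha_i.$$
The product of the normalizers is $\mathbf E_{\tilde D_1}\exp(-\sum_i\alpha_iu_i)$. By Jensen's inequality this is at least $\exp(-\eta\sum_i|\alpha_i|)$.

Let $\bar\alpha$ be the average of the $|\alpha_i|$. Convexity of $\ln\cosh$ now gives $\ln\cosh\bar\alpha\le\eta\bar\alpha$. Since $\ln\cosh x\ge\min(x,x^2)/3$ for $x\ge0$, we obtain $\bar\alpha\le3\eta$. ∎

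**Theorem 2** *Fix $k\ge3$ and suppose Assumption A holds. There is an efficiently learnable class with the following property. Take any binary learner, any polynomials $T,p\geq1$, and any constants $\theta,\varepsilon>0$. For all large $n$ there is a balanced training set of polynomial size, labeled by a concept in the class, such that for every rule for choosing colorings, $T$ rounds of AdaBoost.OC with resampling satisfy the following with probability at least $1-1/p$:*

*(a) $\sum_{t=1}^T|\gamma_t|\le1/p$;*

*(b) at most a fraction $1/k+\varepsilon$ of the examples have margin at least $\theta$.*

*Proof.* Take the code consisting of all nonconstant colorings $\mu$, with weights
$$w_\mu(y)=\frac{|\{\ell:\mu(\ell)\ne\mu(y)\}|}{k-1}.$$
It has no pair column, because $k\ge3$. Use (W2), and let the training set be $Z$. The distribution $D^\mu$ of the column $(\mu,w_\mu)$ is the one AdaBoost.OC derives from $\tilde D_1$ and $\mu$. On a round with coloring $\mu$, the learner may be told this column.

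Choose a constant $L\geq1$ with $ke^{-L\theta^2/2}\le\varepsilon/2$. Put $\delta=1/(npqT^2)$ and $\eta=k\delta$.

For each round $t$ and coloring $\mu$, let $h_{t,\mu}$ come from an independent run on $D^\mu$. Call this family *good* if every subfamily of at most $L$ members is $\delta$-blind. There are polynomially many conditions. By Lemma 4 and Markov's inequality, a large enough polynomial $M$ makes the family good with probability at least $1-1/(8p)$. Fix a balanced instance on which it is good with probability at least $1-1/(2p)$.

For any $h_t$ and $\mu_t$,
$$\mathbf E_{\tilde D_1}[u_t]=\frac1{k-1}\sum_{a:\,\mu_t(a)=1}\ \sum_{b:\,\mu_t(b)=-1}\mathbf E_z\bigl[h_t(z)(\mathbf 1_{y(z)=a}-\mathbf 1_{y(z)=b})\bigr].$$
So a member of a good family satisfies $|\mathbf E_{\tilde D_1}[u_t]|\le\eta$.

Suppose that this bound holds on all rounds before $t$. By Lemma 6, each unnormalized weight has changed by a factor between $e^{-3\eta T}$ and $e^{3\eta T}$. Hence, pointwise,
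$$\tilde D_t\ge e^{-6\eta T}\tilde D_1,\qquad D_t\ge e^{-6\eta T}D^{\mu_t}. \tag{5}$$
In particular, $D_t$ is within total variation distance $6\eta T$ of $D^{\mu_t}$.

Generate the family round by round. Once $\mu_t$ is chosen, couple $h_{t,\mu_t}$ optimally with the actual $h_t$, and draw the other $h_{t,\mu}$ independently. The family then has the stated distribution. Whenever (5) holds, the two coupled hypotheses differ with probability at most $6\eta Tq$. By considering the first disagreement, the probability that the family is good but some disagreement occurs is at most
$$6\eta T^2q=\frac{6k}{np}\le\frac1{2p}.$$
So with probability at least $1-1/p$, the family is good and $h_t=h_{t,\mu_t}$ for every $t$. Assume this from now on.

Under $\tilde D_1$, a nonconstant coloring separates mass at least $1/(k-1)$. By (5), $U_t\ge1/(2k)$ for large $n$. Therefore $|\gamma_t|\le k|\alpha_t|$, and Lemma 6 gives $\sum_t|\gamma_t|\le3k\eta T\le1/p$. This proves (a).

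For (b), we may assume that some $\alpha_t$ is nonzero. Draw $L$ rounds independently with probabilities proportional to $|\alpha_t|$, and let their hypotheses vote with weights $\operatorname{sign}\alpha_t$. By Hoeffding's inequality, this vote misclassifies a point of margin at least $\theta$ with probability at most $\varepsilon/2$. Each such vote is a decoder applied to at most $L$ members of a good family. By (4), its accuracy is at most $1/k+2^{L+k}\delta\le1/k+\varepsilon/2$. This proves (b). ∎

On the same training sets, the learner of Section 2.2 achieves error at most $1/4$ with high probability under any distribution, from a number of examples that does not depend on $M$. Its hypothesis, read as a one-label plausible set, has pseudoloss at most $1/4$. So AdaBoost.M2 reaches training error zero in $O(\log M)$ rounds. By contrast, part (a) makes the training error bound of [20] vacuous for every choice of colorings, including exact MAX-CUT.

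## 4 CONCLUSION

Under Assumption A, the convenience of a binary weak learner costs AdaBoost.OC the equivalence between weak and strong learning, already for three classes. Better error correction does not restore it. The guarantee of a fixed code on efficiently learnable problems depends only on its pair columns, through the fractional chromatic number of their graph.

The results have limits. The concept classes are artificial, and the polynomials in their learning algorithms depend on $k$, the code and, in Theorem 1, on $\varepsilon$. Theorem 1 concerns weights that depend only on the class. Theorem 2 bounds edges and margins, but does not exclude correct predictions made with vanishing margin. We also do not know whether obfuscation can be replaced by a weaker assumption.
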